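# Learning by Recombination: Zero-Shot Transfer from Terminal Measurements in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A laboratory builds many protocols from a few operations and often measures only the final outcome. Ozaki, Kaizu, and Takahashi proposed to learn one shared module per operation from such measurements. They proved consistency when the target protocols are measured indefinitely, but gave no guarantee for an unmeasured protocol or for the cost of computation. We give both guarantees for a laboratory that can recombine parts of its protocols. Suppose that protocols arrive in any order, each a directed acyclic graph with at most $J$ nodes drawn from $K$ unknown analytic operations of bounded dimension. Our polynomial-time learner predicts each outcome to accuracy $\varepsilon$ before the protocol is run, with at most $K\cdot\mathrm{poly}(J,B,\log(1/\varepsilon))$ exceptions in the entire sequence. Here $B$ bounds the sensitivity of the outcome to one step. No intermediate state is observed or set directly, and the modules need not be identifiable. For every distribution of targets, $t$ noisy measurements give mean squared error of order $K/t$, up to a factor polynomial in $J$, $B$, and $\log t$. The order $K/t$ is optimal. Polynomial bounds also hold under Hölder smoothness. If one-way functions exist, no efficient learner that measures only the target protocols has such guarantees.

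## 1 Introduction

Object-Flow Machine Learning (OFML) describes a protocol as a typed directed acyclic graph (DAG) and assigns one module to each operation type (Ozaki et al., 2026). Its purpose is zero-shot transfer: terminal measurements on earlier protocols should predict the outcome of a new one.

The existing theory does not establish this transfer. Theorem 5.5 of Ozaki et al. shows that the exact posterior converges under a correct prior when integrated variance reduction (IVR) keeps measuring a fixed finite set of target protocols. It gives no rate. Computation is also an obstacle. In their transfer benchmark, the particle approximation degenerated for 19 of 34 true functions.

The natural approach is to recover the modules and then compose them. However, terminal measurements may not determine the modules. The reachable intermediate states may form an irregular set in unknown coordinates. A difference between two states may be visible only under a rare continuation of the protocol.

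In this work, we avoid recovering the modules. We describe the output of an operation as a signed combination of a few *reference preparations*, which are recipes that the laboratory can repeat. We test the description by attaching each recipe to the remaining steps of a target protocol. The key fact is that polylogarithmically many references suffice, even though the absolute weights must sum to almost one. This constraint prevents errors from growing exponentially along the graph.

The paper has three results:

1. We bound the total number of zero-shot failures on an arbitrary sequence of protocols, with a polynomial-time learner. We need no prior and no identifiability, observability, or coverage condition.
2. For analytic modules, we obtain the parametric learning rate up to logarithms, for every distribution of graphs and inputs. This covers the Gaussian process (GP) modules of Ozaki et al.
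3. We show that the linear dependence on the number of operations is necessary. Under a standard cryptographic assumption, experiments outside the target family are also necessary.

## 2 Related Work

**Surrogate models that compose modules.** Bayesian optimization of function networks observes intermediate outputs (Astudillo and Frazier, 2021), whereas OFML does not. Wiedemer et al. (2023) and Schug et al. (2024) derive compositional generalization from support and identifiability conditions. Schmidt-Hieber (2020) proves regression rates for compositions, provided that a nonconvex least-squares problem is nearly solved. Bachmayr et al. (2021) bound the size of tensor networks that approximate compositions on trees. We give an efficient learner for arbitrary DAGs, using a stronger form of experimental access.

**Learning automata and circuits from queries.** Angluin (1987) represents a hidden state by an input that reaches it. Sakakibara (1990) extends this idea to trees. Rivest and Schapire (1993) locate a wrong transition by substituting such inputs into a counterexample. Our learner follows this scheme, which was developed for finite state sets and exact answers. The closest work on DAGs uses value injection queries (Angluin et al., 2008, 2009). It covers Lipschitz analog circuits and learning from counterexamples, and it does not assume known wiring. Those queries set internal wires to chosen values. Our learner knows the wiring but does not know any internal value.

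**Linear models of hidden states.** Exact learners for weighted automata assume finite rank and exact answers (Beimel et al., 2000; Marušić and Worrell, 2015). Liu and Moitra (2025) and Golowich et al. (2025) learn sequence models of low or approximately low rank from queries. Gate set tomography learns linear quantum operations from terminal measurements (Nielsen et al., 2021). In our setting the operations are nonlinear, and one output may feed several later nodes.

**Tools.** We borrow signed sampling from quantum circuit simulation (Pashayan et al., 2015) and ellipsoid updates from online learning (Maass and Turán, 1994). Our bound on the number of references combines two known devices. One is taking powers of polynomials, used by Bloom et al. (2012) to construct small norming sets. The other is the determinant argument from linear bandits (Dani et al., 2008).

## 3 Problem Setting

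Each intermediate object has a *sort* $\sigma$, such as a DNA mixture or a cell culture. Its state lies in an unknown set $S_\sigma\subseteq[0,1]^{d_\sigma}$, where $1\le d_\sigma\le d$.

There are $K$ operation types. Type $\tau$ receives an external input in $[0,1]^{n_\tau}$ and an ordered list of objects of specified sorts. Either part may be empty. The external dimension and the input dimensions sum to at most $m$, where $m\ge1$. A nonterminal type outputs an object of a specified sort. A terminal type outputs a number in $[0,1]$.

An *experiment* $x$ is a protocol together with its external inputs. Its nodes are $1,\ldots,J_x$. Node $v$ has a type $\tau_v$, an external input $x^{(v)}$, and an ordered list $\mathrm{pa}(v)$ of earlier nodes of the required sorts. The last node is the only terminal node. A *preparation* is defined in the same way, but has no terminal node. Its sort is the output sort of its last node.

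**Assumption 3.1 (Shared Operations).** Each type $\tau$ acts by one unknown deterministic map $h_\tau$, which sends admissible inputs to admissible outputs.

Composing these maps defines the response $f(x)$ of an experiment and the final state $u(\omega)$ of a preparation $\omega$.

**Assumption 3.2 (Recombination and Noise).** The learner may run any experiment $x$. One measurement returns $f(x)$ plus noise. Given the past, the noise is centered and sub-Gaussian with variance proxy $\xi^2>0$.

Let $\mathcal X_{\rm tgt}$ be any set of experiments with at most $J$ nodes. We call its elements *targets*. The learner need not know this set.

Let $B\ge1$, and let $g$ be a function on a subset of a unit cube. We use two notions of smoothness.

- The function $g$ is *$B$-analytic* if it extends to a holomorphic function of modulus at most $2$ on the complex points at sup-distance less than $1/B$ from the cube.
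- For $\beta>0$, it is *$(\beta,B)$-Hölder* if it extends to the cube with Hölder norm at most $B$. That is, its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $B$, and those of the highest order have Hölder exponent $\beta-\lceil\beta\rceil+1$ and constant $B$.

**Assumption 3.3 (Smoothness).** Take any target and any node $v$. Hold the outputs of nodes $1,\ldots,v-1$ at arbitrary states of their sorts. Consider the terminal output as a function of the external input of $v$. If $v$ is nonterminal, also consider it as a function of the output of $v$. Either **(a)** all these functions are $B$-analytic, or **(b)** all are $(\beta,B)$-Hölder.

This assumption only bounds sensitivity from above. The terminal output may ignore any part of a state. In general, $B$ can grow exponentially with depth. It does not grow if the modules map cubes into cubes and are holomorphic and 1-Lipschitz in the sup norm on a fixed complex neighborhood. ReLU modules satisfy (b) with $\beta=1$.

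**Example.** One target of Ozaki et al. is $\mathsf O(\mathsf M(\mathsf M(\mathsf A(z),\mathsf B(z)),\mathsf A(z)))$. A recombined experiment may replace the inner merge by another preparation of the same sort. It may also give different inputs to the first-layer nodes. In every case, only the output of $\mathsf O$ is measured.

Learning proceeds in rounds $i=1,2,\ldots$. A target $x_i$ is announced, possibly depending on the true modules and the entire past. The learner outputs a prediction $\hat y_i$ before making any further measurement. It may then run experiments. We call the round a *zero-shot failure* if
$$|\hat y_i-f(x_i)|>\varepsilon .$$

The learner knows the types, sorts, dimensions, and numerical bounds above. The letter $C$ denotes constants that depend only on $m,d,\xi$, and, in case (b), $\beta$. We count real arithmetic operations as computation.

## 4 Learning by Recombination

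Fix $\varepsilon,\alpha\in(0,1]$ and put
$$\rho:=\frac{\varepsilon}{150J},\qquad \eta:=\frac1{4J},\qquad T:=\lceil1/\rho\rceil .$$
Appendix A specifies the remaining parameters $N_\sigma$, $Q$, and $L_i$, and the numbers of repetitions.

### 4.1 Surrogate Model with Reference Preparations

For each type, we fix a finite grid of external inputs. Every external input has explicit interpolation weights $b$ on this grid, with $\|b\|_1\le1+\eta$ (Lemma B.1).

For each sort, the learner keeps a list $R_\sigma$ of reference preparations, initially empty. An *entry* consists of a type, a grid point, and one reference for each input of that type. Applying the operation to these references turns the entry into a preparation or an experiment.

A nonterminal entry $c$ of sort $\sigma$ has a *row* $a_c\in\mathbb R^{R_\sigma}$ with $\|a_c\|_1\le1+2\eta$. A terminal entry has a value $y_c\in[0,1]$. All rows and values start at zero. The entries of one type form its module, which all protocols share.

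### 4.2 Prediction by Signed Sampling

A *run* is a simulation that carries a weight $W$, initially $1$. To *draw from* a nonzero vector $a$, we select index $j$ with probability $|a_j|/\|a\|_1$ and multiply $W$ by $\|a\|_1\operatorname{sign}(a_j)$. If $a=0$, the run stops with weight and output zero. For every function $g$ of the index,
$$\mathbb E[W_{\rm new}\,g(j)\mid\text{past}]=W_{\rm old}\sum_j a_jg(j).\tag{1}$$

A run on $x$ visits the nodes in order. At node $v$, it draws a grid point $z_v$ from the interpolation weights of $x^{(v)}$ and forms the entry
$$c_v:=\bigl(\tau_v,z_v,(\omega_w)_{w\in\mathrm{pa}(v)}\bigr).$$
If $v$ is nonterminal, it draws a reference $\omega_v$ from $a_{c_v}$. All children of $v$ use this same reference. If $v$ is terminal, the run outputs $Wy_{c_v}$. At all times,
$$|W|\le(1+\eta)^J(1+2\eta)^J<3.\tag{2}$$

Let $F(x)$ be the expected output. The prediction is an average of independent runs, clipped to $[0,1]$. It requires no measurement.

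### 4.3 Updates from Terminal Measurements

A run that reaches a nonterminal node $v$ defines a *context* $\mathcal C_v$. For a preparation $\omega$ of the sort of $v$, we build the experiment $\mathcal C_v[\omega]$ as follows. We keep the nodes of $x$ after $v$. We supply the output of $v$ by $\omega$, and the output of each $w<v$ by $\omega_w$.

The *residual* at a nonterminal node of sort $\sigma$ is
$$\Delta_v:=f(\mathcal C_v[c_v])-\sum_{\omega\in R_\sigma}a_{c_v}(\omega)\,f(\mathcal C_v[\omega]).$$
At the terminal node, we put $\Delta_v:=f(c_v)-y_{c_v}$. If the run stops before reaching $v$, we put $\Delta_v:=0$. Always $|\Delta_v|\le3$.

Each row is the center of an ellipsoid, initially the ball of radius $2$ around zero. A *cut* with normal $w\ne0$ replaces the ellipsoid by the smallest ellipsoid containing its half $\{a:\langle w,a-a_c\rangle\ge0\}$. Each row has a counter of cuts, initially zero. To *measure to precision* $\theta$ means to average enough repetitions that the error is at most $\theta$ with high probability.

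**Algorithm 1: Update on target $x$ in round $i$.** For each $v=1,\ldots,J_x$ and $t=1,\ldots,T$, perform the following test $L_i$ times.

1. Simulate a fresh run until it forms $c=c_v$. If it stops earlier, go to the next test.
2. If $v$ is terminal, measure $c$ to precision $t\rho$. If the result differs from $y_c$ by more than $8t\rho$, measure $c$ to precision $\rho$, store the clipped result as $y_c$, and end the update.
3. If $v$ has sort $\sigma$, measure $\mathcal C_v[c]$ and all $\mathcal C_v[\omega]$, $\omega\in R_\sigma$, to precision $t\rho$. Call the results $\hat g_0$ and $\hat g\in\mathbb R^{R_\sigma}$. Put $\hat\Delta:=\hat g_0-\langle a_c,\hat g\rangle$. If $|\hat\Delta|>8t\rho$, apply Algorithm 2 with $w=\operatorname{sign}(\hat\Delta)\hat g$ and end the update.

**Algorithm 2: Correction of the row of $c$ with normal $w$.**

1. If $w\neq0$, cut with normal $w$. Then, while $\|a_c\|_1>1+2\eta$ and the counter is below $Q$, cut with normal $-\operatorname{sign}(a_c)$, taken coordinatewise.
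2. If $w=0$ or the counter equals $Q$, append $c$ to $R_\sigma$, unless this list already has $N_\sigma$ elements. In either event, reset the ellipsoids and counters of all rows of sort $\sigma$.

An empty list counts as the case $w=0$. We say that an update makes a *repair* if it stores a terminal value or calls Algorithm 2.

## 5 Theoretical Analysis

### 5.1 The Number of Zero-Shot Failures

Put $H:=\log(3JB/\varepsilon)$. Put $\kappa:=B$ in case (a) and $\kappa:=(B/\varepsilon)^{1/\beta}$ in case (b).

**Theorem 5.1 (Bounded Zero-Shot Failures).** *Suppose that Assumptions 3.1–3.3 hold. After each prediction, let any rule based on the past decide whether to update on the current target. With probability at least $1-\alpha$, the number of rounds with both a zero-shot failure and an update is at most*
$$M:=C\,K\,\kappa^{m+3d}(JH)^C .$$
*In particular, a learner that updates in every round has at most $M$ zero-shot failures in the entire infinite sequence.*

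*An update in round $i$ uses at most $C\kappa^d(JH)^C\varepsilon^{-2}\log^2(3i/\alpha)$ measurements. The computation in that round is polynomial in $K,J,B,1/\varepsilon$, and $\log(3i/\alpha)$.*

The number of target protocols does not enter these bounds. In the analytic case, the number of failures grows only polylogarithmically in $1/\varepsilon$.

**Proof outline.** There are four steps. First, we replace the true operations by their rows one node at a time. This bounds the prediction error by the expected residuals (Lemma C.1). Second, an update detects any large expected residual (Lemma C.2). Third, a row can receive $Q$ cuts only if the current references cannot interpolate its state (Lemma C.3). Fourth, any sequence of states in which no term is interpolated by its predecessors is short (Lemma B.2).

The fourth step is where the usual constructions are insufficient. Merging nearby states requires a power of $1/\varepsilon$ references. An ordinary linear basis requires fewer, but its weights can multiply errors at every node. Lemma B.2 gives few references and $\ell_1$ norm at most $1+1/(4J)$ simultaneously. It holds for any state set and any order of discovery.

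**Remark 5.2.** Each reference adds one node to earlier references. Hence each experiment has at most $J+\sum_\sigma N_\sigma$ nodes. One can also record the depth of a preparation in its sort, which replaces $K$ by at most $KJ^m$. Every experiment then has the same depth as the current target. For tree-shaped targets, recording the number of nodes instead gives experiments that are trees of the same size.

### 5.2 Cumulative Error and Learning Curves

It is not necessary to check every target accurately. Checks at a random precision are enough.

**Corollary 5.3 (Parametric Rate).** *Suppose that case (a) holds. Let $n\ge K$ and $\Pi:=C(JB\log(3n))^C$. There is a polynomial-time learner that uses at most $n\Pi$ measurements in expectation and satisfies, for every sequence of targets,*
$$\mathbb E\sum_{i=1}^n\bigl(\hat y_i-f(x_i)\bigr)^2\le K\Pi .$$
*If the targets are independent draws from any distribution $\lambda$ on $\mathcal X_{\rm tgt}$, the predictor $\hat f$ of a uniformly random round satisfies*
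$$\mathbb E\int(\hat f-f)^2\,d\lambda\le K\Pi/n .$$

The integral is the squared RMSE of Ozaki et al. when $\lambda$ is their mixture over target protocols. The graph, the types, and the external inputs may be dependent in any way.

**Corollary 5.4 (GP Modules).** *Suppose that each coordinate of each module is a centered GP with a squared exponential kernel. Suppose that the hyperparameters come from a fixed finite set, the external inputs lie in fixed boxes, and the targets have depth at most $D$. Allow $C$ to depend on these hyperparameters and boxes, and put $Y:=C\sqrt{\log(3K/\alpha)}$. With probability at least $1-\alpha$, rescaling $[-Y,Y]$ and the input boxes to unit size gives case (a) with $B\le(CY)^{D+1}$.*

Thus, at fixed depth, the failure count and the cumulative squared error under this prior are $K$ times a polynomial in $J$ and logarithmic terms.

### 5.3 Limits of the Guarantee

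The following bounds adapt standard constructions. Part (ii) uses the combination locks of Moore (1956), and part (iii) uses the argument of Valiant (1984).

**Proposition 5.5.** *Each statement holds on a family of problems satisfying case (a) with $B=1$, $d=1$, and $m\le2$. Let $\varepsilon<1/2$.*

1. *Let the noise be $\mathcal N(0,\xi^2)$ and let $t\ge\xi^2K$. Every learner using at most $t$ measurements in expectation has worst-case mean squared error at least $\xi^2K/(50t)$.*
2. *Let $J\ge3$. Every learner using at most $2^{J-3}$ measurements has, in the worst case, at least $\frac14\lfloor K/(2J)\rfloor$ expected zero-shot failures.*
3. *Suppose that one-way functions exist. There are problems indexed by $s$, with $K$ and $J$ polynomial in $s$, on which every polynomial-time learner that measures only targets fails in an expected fraction at least $1/2-o(1)$ of any polynomial number of rounds.*

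*We refer to these as parts (i)–(iii). Parts (ii) and (iii) hold even without noise.*

Part (i) shows that Corollary 5.3 is optimal up to logarithms for fixed $J$ and $B$. Part (ii) shows that preliminary experiments cannot remove all failures at polynomial cost. Part (iii) applies to every efficient policy that selects only targets, including efficient approximations of IVR.

## 6 Conclusion

A laboratory that can recombine its protocols can learn to predict new ones in polynomial time from terminal measurements. The number of failures is linear in the number of operations and does not grow with the number of protocols. For analytic modules, the learning rate is parametric up to logarithms. Sharing operations therefore has a computational benefit in addition to its statistical one.

Several limitations remain. We have not optimized the powers of $J$ and $H$, and we report no numerical experiments. We do not claim that the Hölder exponents are optimal. The proof also uses deterministic operations, so that repeating a preparation reproduces its state. Extending it to operations with process noise is a natural next problem.

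## Overview of the Appendix

Appendix A sets the parameters. Appendix B proves the interpolation lemmas, and Appendix C proves Theorem 5.1. Appendices D and E prove the corollaries and the lower bounds.

## A Notation and Parameters

**Local polynomials.** For an integer $1/\delta$, divide a unit cube into closed cells of side $\delta$. On a cell with lowest corner $z$, use the local coordinate $(u-z)/\delta$. Write $\|P\|$ for the sum of the absolute coefficients of a polynomial. Then $\|PP'\|\le\|P\|\|P'\|$.

For a subset $S$ of the cube, let $\mathcal G(S)$ be the class of functions $g:S\to[0,1]$ with the following property. For each cell, some polynomial $P$ in the local coordinate satisfies
$$\deg P\le k,\qquad\|P\|\le A,\qquad|g-P|\le\rho\ \text{ on the part of }S\text{ in the cell}.$$
We choose $\delta,k,A$ so that every function in Assumption 3.3 belongs to this class.

In case (a), take
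$$1/\delta=\lceil4B\rceil,\qquad A=2^{\max(m,d)+1},\qquad k=\lceil\log_2(A/\rho)\rceil .$$
Cauchy's estimate bounds the local Taylor coefficient with multi-index $\nu$ by $2\cdot4^{-|\nu|}$. These bounds sum to at most $A$. Those with $|\nu|>k$ sum to at most $2^{-k}A\le\rho$.

In case (b), take $k=\lceil\beta\rceil$, $A=CB$, and $1/\delta=\lceil(CB/\rho)^{1/\beta}\rceil$. The Taylor polynomial of degree $k-1$ has coefficient sum at most $CB$ and error at most $CB\delta^\beta\le\rho$.

In both cases,
$$1/\delta\le CJ^C\kappa,\qquad 1\le k\le CH,\qquad\log(3A/\rho)\le CH.\tag{3}$$

**Sizes.** Let $\Gamma\le C(JH)^C$ be an integer for which Lemmas B.1 and B.2 both hold. Define
$$N_\sigma:=\delta^{-d_\sigma}\Gamma,\qquad N:=\delta^{-d}\Gamma,\qquad Q:=\lceil2N(N+1)\log(2N/\rho)\rceil+1 .$$

**Repetitions.** In round $i$, put
$$\alpha_i:=\frac{\alpha}{6i^2},\qquad L_i:=\lceil\log(1/\alpha_i)\rceil,\qquad L_i':=\log\frac{2\bigl(JTL_i(N+1)+1\bigr)}{\alpha_i}.$$
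A prediction averages $\lceil72\varepsilon^{-2}\log(2/\alpha_i)\rceil$ runs. By (2) and Hoeffding's inequality, this average is within $\varepsilon/2$ of $F(x_i)$, except with probability $\alpha_i$.

Within an update, a measurement to precision $\theta$ averages $\lceil2\xi^2L_i'/\theta^2\rceil$ repetitions. Its error exceeds $\theta$ with conditional probability at most $2e^{-L_i'}$. An update forms at most $JTL_i(N+1)+1$ averages. Hence all of them have their stated precision, except with probability $\alpha_i$.

**Ellipsoids.** In dimension $r\ge1$, a cut takes $O(r^2)$ arithmetic operations and square roots. It multiplies the volume by at most $e^{-1/(2(r+1))}$ (Grötschel et al., 1988, Chapter 3). The finite-precision version in that reference changes only the constant in this exponent, and hence the constant in $Q$.

## B Interpolation with Nearly Unit Weight

**Lemma B.1.** *For each $n\le m$, there is a grid in $[0,1]^n$ with at most $\delta^{-n}\Gamma$ points, where $\Gamma\le C(JH)^C$, with the following property. Every $z\in[0,1]^n$ has explicit weights $b$ on the grid such that $\|b\|_1\le1+\eta$ and*
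$$\Bigl|g(z)-\sum_{z'}b(z')g(z')\Bigr|\le3\rho\qquad\text{for all }g\in\mathcal G([0,1]^n).$$

*Proof.* For $n=0$, use one point with weight one. Otherwise, work in the local coordinates of a cell containing $z$.

First consider one coordinate $s\in[0,1]$. Let $\ell_0,\ldots,\ell_k$ be the Lagrange polynomials at the $k+1$ Chebyshev nodes of $[0,1]$. We use two classical bounds (Rivlin, 1990). First, $\sum_j|\ell_j|\le1+\frac2\pi\log(k+1)\le k+1$ on $[0,1]$. Second, Markov's inequality gives $\max|P'|\le2k^2\max|P|$ on this interval for polynomials of degree at most $k$. Applying it to all signed sums of the $\ell_j$ gives
$$\sum_j|\ell_j(s)-\ell_j(s')|\le2k^2(k+1)|s-s'|.$$

Take a uniform grid with $\lceil4mk^2(k+1)/\eta\rceil$ intervals, and let $s'$ be its nearest point to $s$. Put weight $1$ at $s'$, and add weight $\ell_j(s)-\ell_j(s')$ at the $j$th Chebyshev node. These weights reproduce the value at $s$ of every polynomial of degree at most $k$. Their $\ell_1$ norm is at most $1+\eta/(2m)$.

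Take the product of these weights over the coordinates. The product reproduces polynomials of degree at most $k$ and has norm at most $e^{\eta/2}\le1+\eta$. Its error on $g$ is therefore at most $(2+\eta)\rho\le3\rho$. By (3), each cell uses at most $C(JH)^C$ points. ∎

For $S\subseteq[0,1]^{d'}$, we say that $u\in S$ is *interpolated* by $u_1,\ldots,u_r\in S$ if some $a\in\mathbb R^r$ satisfies
$$\|a\|_1\le1+\eta,\qquad\Bigl|g(u)-\sum_ja_jg(u_j)\Bigr|\le4\rho\quad\text{for all }g\in\mathcal G(S).\tag{4}$$
We allow $r=0$.

**Lemma B.2.** *Let $d'\le d$ and $S\subseteq[0,1]^{d'}$. A sequence in $S$ in which no term is interpolated by its predecessors has length at most $\delta^{-d'}\Gamma$, where $\Gamma\le C(JH)^C$.*

*Proof.* Assign each term to a cell that contains it. It suffices to bound the number of terms in one cell. Let $s_1,s_2,\ldots\in[0,1]^{d'}$ be their local coordinates, in order. Put $\gamma:=\rho/A\le1$.

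*Step 1: separating polynomials.* Let $\phi(s)$ be the vector of monomials of degree at most $k$. Define the compact convex set
$$\mathcal K_i:=\Bigl\{\sum_{j<i}a_j\phi(s_j)+e:\ \|a\|_1\le1+\eta,\ \|e\|_\infty\le\gamma\Bigr\}.$$
If $\phi(s_i)\in\mathcal K_i$, the corresponding weights have error at most $A\gamma+(2+\eta)\rho\le4\rho$ on every $g\in\mathcal G(S)$. This contradicts the hypothesis. Hence a linear functional strictly separates $\phi(s_i)$ from $\mathcal K_i$. That is, some polynomial $P_i$ of degree at most $k$ satisfies
$$P_i(s_i)>(1+\eta)\max_{j<i}|P_i(s_j)|+\gamma\|P_i\|,$$
where an empty maximum is zero. After normalization,
$$P_i(s_i)=1,\qquad|P_i(s_j)|\le(1+\eta)^{-1}\ \ (j<i),\qquad\|P_i\|\le1/\gamma.\tag{5}$$

*Step 2: choice of a power.* For a positive integer $q$, put
$$\Gamma_q:=\lceil2q(kq+1)^d\log_2(3/\gamma)\rceil .$$
Choose the least $q$ such that
$$(1+\eta)^{2q}\ge2(\Gamma_q+1).\tag{6}$$
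The left side is at least $e^{\eta q}\ge(\eta q)^{d+2}/(d+2)!$. The right side is at most $Cq^{d+1}k^d\log(3/\gamma)$. Therefore $q\le C\eta^{-d-2}k^d\log(3/\gamma)$. By (3), $\Gamma_q\le C(JH)^C$.

*Step 3: growth of a determinant.* Suppose that the cell contains at least $I:=\Gamma_q+1$ terms. Let $\psi(s)\in\mathbb R^{n_q}$ be the vector of monomials of degree at most $kq$. Then $n_q\le(kq+1)^d$ and $\|\psi(s)\|_2^2\le n_q$. Define
$$\mu:=\gamma^{2q}/2,\qquad V_i:=\mu\,\mathrm{Id}+\sum_{j\le i}\psi(s_j)\psi(s_j)^\top .$$
Let $p_i$ be the coefficient vector of $P_i^q$. By (5), $\langle p_i,\psi(s_i)\rangle=1$ and $\|p_i\|_2\le\gamma^{-q}$. For $i\le I$, (5) and (6) give
$$p_i^\top V_{i-1}p_i\le\mu\gamma^{-2q}+I(1+\eta)^{-2q}\le1 .$$
The Cauchy–Schwarz inequality yields $\psi(s_i)^\top V_{i-1}^{-1}\psi(s_i)\ge1$. By the matrix determinant lemma, $\det V_i\ge2\det V_{i-1}$.

The arithmetic–geometric mean inequality gives $\det V_I\le(\mu+I)^{n_q}$. Moreover, (6) gives $I\le4^q/2$. Consequently,
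$$2^I\le(1+I/\mu)^{n_q}\le\bigl(1+(2/\gamma)^{2q}\bigr)^{n_q}\le(3/\gamma)^{2qn_q}\le2^{\Gamma_q}.$$
This contradicts $I=\Gamma_q+1$. ∎

The coordinates and polynomials in this proof are used only in the analysis. The learner never computes them.

## C Proof of Theorem 5.1

Algorithm 2 preserves the constraint $\|a_c\|_1\le1+2\eta$, since it ends either with this constraint satisfied or with a reset. Thus (2) holds for every run.

**Lemma C.1.** *For fixed rows and values and every target $x$,*
$$|F(x)-f(x)|\le\sum_{v=1}^{J_x}\bigl(9\rho+3\,\mathbb E|\Delta_v|\bigr).$$

*Proof.* Let $W_v'$ be the weight after drawing $z_v$, and let $W_v$ be the weight after drawing $\omega_v$. Put $W_0=1$. A stopped run contributes zero to all later expectations. Define
$$F_0:=f(x),\qquad F_v:=\mathbb E\bigl[W_vf(\mathcal C_v[\omega_v])\bigr]\ \ (1\le v<J_x),\qquad F_{J_x}:=F(x).$$

Fix $v$ and consider a run that reaches $v$. Hold the output of each $w<v$ at $u(\omega_w)$. Let $g(z)$ be the terminal output when $v$ receives external input $z$. By Assumption 3.1,
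$$F_{v-1}=\mathbb E[W_{v-1}g(x^{(v)})].$$
By Assumption 3.3, Lemma B.1 applies to $g$. Together with (1) and (2), it gives
$$\bigl|F_{v-1}-\mathbb E[W_v'g(z_v)]\bigr|\le9\rho .$$

If $v$ is nonterminal, then $g(z_v)=f(\mathcal C_v[c_v])$. If $v$ is terminal, then $g(z_v)=f(c_v)$. In both cases, (1) and the definition of the residual give
$$F_v=\mathbb E\bigl[W_v'\,(g(z_v)-\Delta_v)\bigr].$$
Hence $|F_v-F_{v-1}|\le9\rho+3\mathbb E|\Delta_v|$. Summing over $v$ proves the claim. ∎

The argument conditions on all earlier references at once. It therefore needs no independence between branches of the DAG.

**Lemma C.2.** *Condition on the past at the start of an update in round $i$, and suppose that $|F(x_i)-f(x_i)|>\varepsilon/2$. The probability that all averages have their stated precision and the update makes no repair is at most $\alpha_i$.*

*Proof.* Because $\varepsilon/2=75J\rho$, Lemma C.1 gives a node $v$ with $\mathbb E|\Delta_v|>22\rho$. Put $Z:=|\Delta_v|/(11\rho)$. Then $0\le Z\le T$, so
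$$\sum_{t=1}^T\mathbb P(Z>t)\ge\mathbb EZ-1>1 .$$
The rows do not change before the first repair. We may therefore draw all runs of the update in advance, independently. The probability that every run for node $v$ and level $t$ has $Z\le t$, simultaneously for all $t$, is
$$\prod_{t=1}^T\bigl(1-\mathbb P(Z>t)\bigr)^{L_i}\le e^{-L_i}\le\alpha_i .$$
Otherwise, some test has $|\Delta_v|>11t\rho$. If its averages are accurate, its measured residual has error at most $3t\rho$. This test triggers a repair, unless an earlier test has already done so. ∎

**Lemma C.3.** *Suppose that all averages have their stated precision. If the condition in step 2 of Algorithm 2 holds for $c$, then $u(c)$ is not interpolated by the states of the current list $R_\sigma$.*

*Proof.* Suppose that $a^*$ interpolates $u(c)$ as in (4), with $S=S_\sigma$. Put $r:=|R_\sigma|$ and
$$\mathcal A:=\{a\in\mathbb R^r:\|a-a^*\|_1\le\rho\}.$$
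Every $a\in\mathcal A$ has $\|a\|_1\le1+2\eta\le2$. Thus $\mathcal A$ lies in the initial ellipsoid.

Consider any call of Algorithm 2 for $c$ since its row was last created or reset. The list $R_\sigma$ has not changed during this period. The context of that call defines a function in $\mathcal G(S_\sigma)$, with values in $[0,1]$. By (4), the true residual of every $a\in\mathcal A$ is at most $5\rho$ in absolute value. Hence
$$|\hat g_0-\langle a,\hat g\rangle|\le5\rho+3t\rho\le8t\rho<|\hat\Delta| .$$
It follows that $\langle w,a-a_c\rangle>0$ for all $a\in\mathcal A$. In particular, $w\ne0$, $r\ge1$, and the cut retains $\mathcal A$.

A cut with normal $-\operatorname{sign}(a_c)$ also retains $\mathcal A$, because
$$\langle\operatorname{sign}(a_c),a\rangle\le1+2\eta<\|a_c\|_1 .$$

The set $\mathcal A$ contains a Euclidean ball of radius $\rho/\sqrt r$. If the counter reached $Q$, comparing volumes would give
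$$(\rho/\sqrt r)^r\le2^re^{-Q/(2(r+1))}.$$
Since $r\le N$, this contradicts the choice of $Q$. Thus neither condition in step 2 can hold. ∎

*Proof of Theorem 5.1.* In each round, exclude three events: an inaccurate average of runs, an inaccurate average of measurements, and the event in Lemma C.2. Their total probability is at most $\sum_i3\alpha_i<\alpha$. We work outside these events.

Clipping does not increase the error. A zero-shot failure therefore implies $|F(x_i)-f(x_i)|>\varepsilon/2$. If that round has an update, it makes a repair. It remains to count repairs.

By Lemma C.3, no entry proposed as a reference is interpolated by the earlier references of its sort. By Lemma B.2, the list together with this entry has at most $N_\sigma$ elements. Hence the size limit never prevents an append. Each sort is therefore reset at most $N$ times.

The lists only grow, and each type has at most $m$ input objects. The total number of entries that ever exist is at most
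$$E:=K\delta^{-m}\Gamma^{m+1}.$$
A nonterminal entry is repaired at most $Q$ times between resets, because each repair increases its counter or causes a reset. A terminal entry is repaired at most once, because its measured residual is afterwards at most $\rho+t\rho$. By (3), the total number of repairs is at most
$$E(N+1)Q\le CK\kappa^{m+3d}(JH)^C .$$

The remaining bounds hold on every event, because the list sizes are capped. An update uses at most
$$\bigl(JL_i(N+1)+1\bigr)\sum_{t=1}^T\Bigl\lceil\frac{2\xi^2L_i'}{t^2\rho^2}\Bigr\rceil\le CJNL_iL_i'\rho^{-2}$$
measurements. We have $L_i\le C\log(3i/\alpha)$ and $L_i'\le CH\log(3i/\alpha)$, which gives the stated bound.

A round consists of polynomially many runs and measurements, at most $Q$ cuts, and at most one reset. The table has at most $E$ entries. Each experiment is a DAG with at most $J+KN$ nodes, since at most $K$ sorts have references. The computation is therefore polynomial. ∎

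## D Proofs of the Corollaries

*Proof of Corollary 5.3.* Use Theorem 5.1 with $\varepsilon=\sqrt{K/n}$ and $\alpha=1/n$. After predicting in round $i$, draw $U_i$ uniformly from $[0,1]$ and put $\theta_i:=\sqrt{U_i}$.

If $\theta_i\ge2\varepsilon$, average $\lceil32\xi^2\log(2n^2)/\theta_i^2\rceil$ measurements of $x_i$. The error of this check is at most $\theta_i/4$, except with probability $n^{-2}$. Update exactly when a check differs from $\hat y_i$ by more than $3\theta_i/4$.

Put $e_i:=|\hat y_i-f(x_i)|\le1$. With probability at least $1-2/n$, all checks are accurate and the conclusion of Theorem 5.1 holds. On this event, an update implies $e_i>\theta_i/2\ge\varepsilon$, so there are at most $M$ updates. Also, $2\varepsilon\le\theta_i<e_i$ implies an update. Therefore
$$\mathbb E\sum_{i=1}^n(e_i^2-4\varepsilon^2)_+=\mathbb E\sum_{i=1}^n\mathbf 1\{2\varepsilon\le\theta_i<e_i\}\le M+2 .$$
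This gives $\mathbb E\sum_ie_i^2\le4K+M+2\le K\Pi$.

Integrating over $U_i$ shows that a check costs at most $C\log^2(3n)$ measurements in expectation. The expected number of updates is at most $M+2$. Each costs at most $C(JB\log(3n))^Cn/K$ measurements. The total is at most $n\Pi$ after enlarging $C$.

For independent targets, $x_i$ is independent of the predictor of round $i$, including its simulation randomness. Dividing the cumulative bound by $n$ proves the last assertion. ∎

*Proof of Corollary 5.4.* A GP with a squared exponential kernel has, up to scaling, the representation
$$h(z)=e^{-\sum_jz_j^2/2}\sum_\nu\zeta_\nu\frac{z^\nu}{\sqrt{\nu!}},$$
with independent standard normal $\zeta_\nu$. The series defines an entire function almost surely.

Consider the complex points within sup-distance $1$ of a real unit cube. The supremum of a continuous Gaussian process on a compact set has a Gaussian tail, by Fernique's theorem. Thus $|h|$ exceeds $Y$ on this set with probability at most $Ce^{-Y^2/C}$. By stationarity, the bound is the same for every real unit cube.

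Take $Y\ge1$ large enough that all external inputs have coordinates in $[-Y,Y]$. Apply a union bound over at most $Kd(2Y+2)^m$ coordinates and cubes. For the stated $Y$, with probability at least $1-\alpha$, every module coordinate is bounded by $Y$ within complex distance $1$ of its real input box. On this event, the state boxes $[-Y,Y]^{d_\sigma}$ are preserved by all modules.

By Cauchy's estimate, each module is $\Lambda$-Lipschitz in the sup norm within distance $1/2$ of its input box, where $\Lambda:=2mY$. Perturb one output or one external input by a complex vector of sup norm less than $\Lambda^{-D}/2$. By induction, the output of a node of depth $j$ changes by at most $\Lambda^{j-D}/2\le1/2$. The terminal output is thus holomorphic in the perturbation and has modulus at most $Y$. After rescaling, case (a) holds with $B=4Y\Lambda^D$. ∎

## E Proof of Proposition 5.5

None of the constructions has external inputs, and all state sets are $\{0,1\}$. Every function from $\{0,1\}$ to $[0,1]$ extends to an affine function with slope at most $1$ in absolute value. Hence case (a) holds with $B=1$.

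*Part (i).* Take $K$ terminal types without inputs, and let the target distribution be uniform. Give type $j$ the response $1/2+as_j$, where the signs $s_j$ are independent and uniform and $a^2=\xi^2K/(16t)$.

Flipping $s_j$ changes the law of the observations by Kullback–Leibler divergence $2a^2\mathbb E[t_j]/\xi^2$, where $t_j$ counts measurements of type $j$. The average over $j$ and the signs is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Any estimate therefore gives the wrong sign with average probability at least $3/8$. A wrong sign costs at least $a^2$, and $3a^2/8\ge\xi^2K/(50t)$.

*Part (ii).* A lock is a chain with a start node, $J-2$ middle positions, and a terminal node. Each wire has its own sort. The start type outputs $1$. Each middle position has two types. One, selected uniformly at random, passes on its input, and the other outputs $0$. The terminal type multiplies its input by an independent fair bit.

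A lock uses $2J-2$ types. Take $\lfloor K/(2J)\rfloor$ independent locks with disjoint sorts, and let all their chains be targets. In round $i$, announce the chain of lock $i$ that passes the state at every position.

All other chains of that lock have response zero. Before round $i$, the learner has therefore measured the announced chain with probability at most $2^{J-3}/2^{J-2}=1/2$. If it has not, the response is a fair bit independent of its observations. Each round is thus a failure with probability at least $1/4$.

*Part (iii).* If one-way functions exist, there is a pseudorandom function family (Håstad et al., 1999; Goldreich et al., 1986). That is, there are functions $G_{\rm key}:\{0,1\}^s\to\{0,1\}$, computable in polynomial time from the key and the input, with the following property. No probabilistic polynomial-time oracle algorithm distinguishes $G_{\rm key}$ with a uniform key from a uniformly random function with nonnegligible advantage.

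Write the evaluation algorithm as a NAND circuit of polynomial size. Use one unknown constant type for each key bit, two known constant types for $0$ and $1$, a NAND type, and a terminal identity type. For each $w\in\{0,1\}^s$, a target is this circuit with its input nodes set to the bits of $w$. Measuring a target is exactly an oracle query to $G_{\rm key}$.

Announce independent uniform targets. If the oracle is a uniformly random function, each announced input is new except with exponentially small probability. Any prediction then fails with probability at least $1/2-o(1)$. If the expected failure fraction under $G_{\rm key}$ were smaller by a constant, simulating the learner and checking a uniformly random round would distinguish the two oracles. This contradicts pseudorandomness. ∎
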